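\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\title{Exact Limits on Recovery from Sparse Adversarial Noise:\\ the Cosine Transform and Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
Dhaliwal and Hambrook \cite{DH} show that Iterative Hard Thresholding (IHT) stably recovers $k$ transform coefficients from $t$ corrupted entries when $27ckt<n$, for any $n\times n$ unitary transform with entries of modulus at most $\sqrt{c/n}$. We study how far this condition can be relaxed. For the Discrete Cosine Transform (DCT) of type II, of every size and in every dimension, we find all pairs $(k,t)$ for which a non-zero vector can be $k$-sparse in frequency and $t$-sparse in space. This decides exactly when some decoder has a recovery guarantee with a finite constant. In one dimension the smallest product of the two support sizes is $(n+2^v)/2$, where $2^v$ is the largest power of two dividing $n$. For IHT started at zero and $(k,t)\neq(1,1)$, we prove stable recovery whenever $c(9kt-6\min\{k,t\})<n$. For the Fourier transform whose order is a power of two, this condition is also necessary.

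\section{Introduction}
How many pixels of a compressible image may an adversary overwrite before the image can no longer be recovered? The question is central to the defense of neural networks proposed in \cite{BMV} and developed in \cite{DH}. That defense estimates the largest transform coefficients of the input and passes the reconstruction to the classifier. Its guarantees use only one property of the transform, namely the size of its largest entry. Its experiments in \cite{DH} all use the DCT, and they succeed with far more corrupted pixels than the guarantees allow.

The guarantees could be pessimistic for two reasons. The largest entry might be a poor measure of the DCT, since a cosine is usually well below its peak. The analysis of the algorithm might also be loose. We settle both points in the worst-case model of \cite{DH}. Our contributions are the following.
\begin{enumerate}
\item We determine the exact support uncertainty principle of the type II DCT for every size and dimension. This gives the largest $\ell_0$ noise budget that any decoder can tolerate.
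\item We deduce closed formulas for the optimal Donoho--Stark constant of the DCT and, in one dimension, for the spark of the dictionary of spikes and cosines. For images whose sides are powers of two, the optimal constant is four times the bound given by the largest entry.
\item We find the exact threshold of IHT for Fourier transforms whose order is a power of two, and prove the corresponding guarantee for all unitary transforms. The constants $27$ and $8$ in Theorem 1 of \cite{DH} can be replaced by $9$ and $3$, and by nothing smaller.
\end{enumerate}

Section \ref{main} states the results and compares them to earlier work. Section \ref{fourier} contains lemmas on the Fourier transform, which we apply to the DCT in Section \ref{dct}. Section \ref{iht} treats IHT. Section \ref{budgets} evaluates the limits at the image sizes used in \cite{DH}, and Section \ref{conclusion} concludes.

\subsection*{Notation}
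We write $\|x\|_0$ for the number of non-zero entries of a vector, matrix or function, and call $x$ $k$-sparse if $\|x\|_0\le k$. As in \cite{DH}, $x_{h(k)}$ keeps $k$ entries of largest modulus and sets the others to zero, and $x_{t(k)}=x-x_{h(k)}$. Ties are broken by an arbitrary fixed rule.

Pairs of numbers are multiplied and compared coordinatewise. A pair \emph{dominates} another if it is at least as large in both coordinates. The product of two sets of pairs is the set of all products of their elements. For a function $f$ on a finite abelian group, $\nu(f)$ is the number of its non-zero Fourier coefficients. We write $\Z_q$ for the integers modulo $q$ and $\omega_q=\exp(2\pi\sqrt{-1}/q)$.

\section{Main Results}
\label{main}

\subsection{The Recovery Problem}
Let $F\in\C^{n\times n}$ be unitary and let $1\le k,t\le n$. We observe $y=F\hat x+e$, where $e$ is $t$-sparse and otherwise arbitrary. We say that $F$ \emph{admits a $(k,t)$-guarantee} if there are a map $\Delta:\C^n\to\C^n$ and a finite constant $\tau$ such that
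\begin{align}
\label{guarantee}
\|\Delta(F\hat x+e)-\hat x_{h(k)}\|_2\le\tau\|\hat x_{t(k)}\|_2
\end{align}
for all $\hat x$ and all $t$-sparse $e$. The obstructions to \eqref{guarantee} are recorded by the set
$$
\U(F)=\{(k,t):\ \|z\|_0\le k\text{ and }\|Fz\|_0\le t\text{ for some }z\ne0\}.
$$

The orthonormal type II DCT basis consists of the columns of the matrix
$$
(C_n)_{ij}=\gamma_j\cos\frac{\pi(2i+1)j}{2n},\qquad 0\le i,j\le n-1,
$$
where $\gamma_0=\sqrt{1/n}$ and $\gamma_j=\sqrt{2/n}$ for $j\ge1$. The $d$-dimensional DCT is $F=C_{n_1}\otimes\cdots\otimes C_{n_d}$, with $n=n_1\cdots n_d$. It satisfies $|F_{ij}|^2\le c/n$ with $c=2^d$.

By IHT we mean Algorithm 1 of \cite{DH} applied to the matrix $[F\ \ I]$. Since $F$ is unitary, it reads
\begin{align}
\label{iteration}
\hat x^{[0]}=e^{[0]}=0,\qquad
\hat x^{[m+1]}=\big(F^*(y-e^{[m]})\big)_{h(k)},\qquad
e^{[m+1]}=\big(y-F\hat x^{[m]}\big)_{h(t)}.
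\end{align}

\subsection{Results}
For $v\ge0$, and for an odd prime $p$ and $r\ge1$, define
\begin{align*}
P(2^v)&=\big\{(2^{j+1}-1,\ 2^{v-j}):\ 0\le j\le v\big\},\\
P(p^r)&=\big\{(bp^j,\ (p+1-b)p^{r-1-j}):\ 0\le j\le r-1,\ 1\le b\le p\big\}.
\end{align*}
If $n=2^vp_1^{r_1}\cdots p_s^{r_s}$ is the prime factorization of $n$, put
$$
P(n)=P(2^v)P(p_1^{r_1})\cdots P(p_s^{r_s}),\qquad
Q(n)=\big\{(\lceil K/2\rceil,\ t):\ (K,t)\in P(n)\big\}.
$$

\begin{theorem}[DCT, all decoders]
\label{thm_dct}
Let $n_1,\dots,n_d$ be positive integers and let $F=C_{n_1}\otimes\cdots\otimes C_{n_d}$. Then $(k,t)\in\U(F)$ if and only if $(k,t)$ dominates an element of $Q(n_1)\cdots Q(n_d)$. The matrix $F$ admits a $(k,t)$-guarantee if and only if $(2k,2t)$ dominates no element of this set.
\end{theorem}

\begin{corollary}[Closed formulas]
\label{cor_dct}
Let $F$ be as in Theorem \ref{thm_dct}, and let $2^{v_i}$ be the largest power of two dividing $n_i$.
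\begin{enumerate}
\item[(a)] We have
$$
\min_{z\ne0}\|z\|_0\|Fz\|_0=\prod_{i=1}^d\frac{n_i+2^{v_i}}{2}.
$$
\item[(b)] If every $n_i$ is a power of two, then $F$ admits a $(k,t)$-guarantee if and only if $4t\cdot2^{\lfloor\log_2k\rfloor}<n$. In particular, $4kt<n$ is sufficient in every dimension.
\item[(c)] The spark of $[C_n\ \ I]$, that is, the smallest number of linearly dependent columns, equals
$$
\min_{q\mid n}\Big(q+\frac nq-\frac{\mathrm{odd}(q)-1}{2}\Big),
$$
where $\mathrm{odd}(q)$ is the largest odd divisor of $q$.
\end{enumerate}
\end{corollary}

For a $32\times32$ image, part (b) replaces the condition $108kt<n$ by $4kt<n$. The positive half of Theorem \ref{thm_dct} is information-theoretic: its decoder searches over supports, and we do not bound its constant $\tau$ uniformly in $n$. The next theorem concerns IHT and has explicit constants.

\begin{theorem}[$\ell_0$-norm IHT, guarantees]
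\label{thm_upper}
Let $F$ be unitary with $|F_{ij}|^2\le c/n$. Let $y=F\hat x+e$ with $e$ $t$-sparse, and let $T\ge0$.
\begin{enumerate}
\item[(a)] If $(k,t)\ne(1,1)$ and $\kappa:=\frac cn(9kt-6\min\{k,t\})<1$, then
$$
\|\hat x^{[T+1]}-\hat x_{h(k)}\|_2\le\tfrac54\,\kappa^{(T+1)/2}\max\{\|\hat x_{h(k)}\|_2,\|e\|_2\}+\frac{32}{(1-\kappa)^2}\|\hat x_{t(k)}\|_2.
$$
\item[(b)] If $\lambda:=3ckt/n<1$, then
$$
\|\hat x^{[T+1]}-\hat x_{h(k)}\|_2\le\lambda^{(T+1)/2}\|\hat x_{h(k)}\|_2+\frac{6}{1-\lambda}\big(\|\hat x_{t(k)}\|_2+\|e\|_2\big).
$$
\end{enumerate}
\end{theorem}

Theorem 1 of \cite{DH} gives bounds of these two forms when $27ckt<n$ and $8ckt<n$, respectively. Our last result shows that the new conditions are sharp.

\begin{theorem}[$\ell_0$-norm IHT, counterexamples]
\label{thm_lower}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $c(9kt-6\min\{k,t\})\ge n$ and that one of the following holds:
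\begin{itemize}
\item $F$ is the Discrete Fourier Transform (DFT), $c=1$, $n$ is a power of two, and $\max\{k,t\}\ge2$;
\item $F$ is the Walsh--Hadamard transform, $c=1$, and $\max\{k,t\}\ge4$;
\item $F=C_n$, $c=2$, and $n=qs$ for integers $q>4k$ and $s\ge2t$ with $q$ odd.
\end{itemize}
Then, for every tie-breaking rule, there are a $k$-sparse $\hat x$ and a $t$-sparse $e$ such that $\hat x^{[m]}$ does not converge to $\hat x$.
\item[(b)] If $k\ge3$ and $F$ is the DFT of order $n=(3k-2)t$, the same conclusion holds with $e=0$.
\end{enumerate}
\end{theorem}

Thus, for the DFT of order $n=2^v$ and $(k,t)\ne(1,1)$, IHT recovers every $k$-sparse signal from every $t$ corruptions if and only if $9kt-6\min\{k,t\}<n$.

\subsection{Comparison to Related Work}
For the DFT, Donoho and Stark \cite{DS} proved that $\|z\|_0\|Fz\|_0\ge n$. Tao \cite{Tao} proved the sharp additive bound in prime order, and Meshulam \cite{Mes} extended it to composite order. Delvaux and Van Barel \cite{DV1,DV2} studied the exact trade-off between the two support sizes for prime powers and Kronecker products. Theorem \ref{thm_dct} is the counterpart of this theory for the DCT.

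The bound usually applied to the DCT is the coherence bound $\|z\|_0\|Fz\|_0\ge n/c$ of Elad and Bruckstein \cite{EB}. It gives unique recovery when $4ckt<n$; see \cite{SKPB}, and \cite{GJ} for a stable form. One can also apply the Fourier results to the mirror extension of the signal, but for $n=2^v$ this still gives the product $n/2$, where the truth is $n$. Garcia, Karaali and Katz \cite{GKK} proved sharp bounds for even and odd functions on $\Z_p$ with $p$ prime. These concern the kernel $\cos(2\pi ij/p)$, whereas $C_n$ has the even period $2n$ and a half-sample shift. We are not aware of an earlier determination of $\U(C_n)$ or of the formulas in Corollary \ref{cor_dct}.

Several of our tools are known, and we prove them only to be self-contained. Lemma \ref{balanced} is the sufficiency half of the description of universal sampling sets in \cite{DV1,ACM,OSW}. Lemma \ref{tensor} and the lower bound in Lemma \ref{odd} follow \cite{Mes,DV1,DV2}, and Lemma \ref{decoder} is standard. The new step is the observation that the mirror symmetry of the DCT exchanges even and odd positions, together with Lemma \ref{parity}, which turns this into a gain of almost a factor of two. Symmetric examples then match the resulting bound for every $n$.

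The guarantees for IHT in \cite{BMV,DH} are based on restricted isometry estimates. We track the $\ell_1$ and $\ell_\infty$ norms instead, in the spirit of the coherence analyses of Maleki \cite{Mal} and Wang et al.\ \cite{WZ}, where the factor $3$ of Lemma \ref{threshold} already appears. Those works treat a single sparsity level, and for $[F\ \ I]$ they require roughly $9c(k+t)^2<n$. Theorems \ref{thm_upper} and \ref{thm_lower} give the product form, the exact correction due to the zero start, and matching examples for the standard transforms.

\section{Fourier Support Bounds}
\label{fourier}

\begin{defn}
Let $p$ be prime. A set $A\subseteq\Z_{p^r}$ is \emph{balanced} if, for each $1\le u\le r$, the numbers of elements of $A$ in the residue classes modulo $p^u$ differ by at most one.
\end{defn}

\begin{lemma}
\label{balanced}
If a non-zero function $f$ on $\Z_{p^r}$ vanishes on a balanced set $A$, then $\nu(f)>|A|$.
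\end{lemma}

\begin{proof}
Put $q=p^r$ and write $A=\{a_1<\dots<a_s\}\subseteq\{0,\dots,q-1\}$. If $\nu(f)\le s$, there are distinct $\xi_1,\dots,\xi_s\in\{0,\dots,q-1\}$ with $\det(\omega_q^{\xi_la_j})=0$. We use the classical identities
$$
\det(X_l^{a_j})=G(X_1,\dots,X_s)\prod_{j<l}(X_l-X_j),\qquad G(1,\dots,1)=\prod_{j<l}\frac{a_l-a_j}{l-j},
$$
where $G$ is a Schur polynomial and has integer coefficients. The polynomial $G(X^{\xi_1},\dots,X^{\xi_s})$ vanishes at $\omega_q$, so it is divisible in $\Z[X]$ by the $q$th cyclotomic polynomial. Setting $X=1$ shows that $p$ divides $G(1,\dots,1)$.

The exponent of $p$ in $\prod_{j<l}(a_l-a_j)$ is the sum over $u\ge1$ of the number of pairs in $A$ that are congruent modulo $p^u$. For a balanced set these numbers depend only on $s$. The set $\{0,\dots,s-1\}$ is also balanced, so $\prod_{j<l}(l-j)$ has the same exponent. Hence $p$ does not divide $G(1,\dots,1)$, a contradiction.
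\end{proof}

\begin{lemma}
\label{parity}
Let $0\le j\le v$ and let $g$ be a non-zero function on $\Z_{2^{v+1}}$. If $\supp g$ has fewer than $2^{v-j+1}$ even elements and fewer than $2^{v-j+1}$ odd elements, then $\nu(g)\ge2^{j+1}-1$.
\end{lemma}

\begin{proof}
A residue class modulo $2^{j+1}$ has $2^{v-j}$ elements, all of the same parity. So at most one even class and at most one odd class are contained in $\supp g$. Discard one even class and one odd class, chosen so that each remaining class contains a zero of $g$. Let $A$ consist of one zero from each remaining class.

For $1\le u\le j+1$, the two discarded classes are different modulo $2^u$. Each class modulo $2^u$ therefore contains $2^{j+1-u}$ or $2^{j+1-u}-1$ elements of $A$. For $u>j+1$, each class contains at most one. Thus $A$ is balanced, and Lemma \ref{balanced} gives $\nu(g)>|A|=2^{j+1}-2$.
\end{proof}

\begin{lemma}
\label{tensor}
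For invertible matrices $F_1$ and $F_2$, a pair lies in $\U(F_1\otimes F_2)$ if and only if it dominates an element of $\U(F_1)\,\U(F_2)$.
\end{lemma}

\begin{proof}
Tensor products of vectors give the ``if'' part. Conversely, let $Z$ be a non-zero matrix, and put $W=F_1Z$ and $Y=WF_2^T$. Suppose that $W$ has $a$ non-zero rows and $b$ non-zero columns. Then $Y$ has $a$ non-zero rows and $Z$ has $b$ non-zero columns.

Let $z_1$ be a non-zero column of $Z$ with $\|z_1\|_0$ minimal. Let $z_2^T$ be a non-zero row of $W$ with $\|F_2z_2\|_0$ minimal. Then $\|z_2\|_0\le b$, and $\|F_1z_1\|_0\le a$ because $F_1z_1$ is a column of $W$. Hence
\[
\|Z\|_0\ge b\|z_1\|_0\ge\|z_1\|_0\|z_2\|_0,\qquad
\|Y\|_0\ge a\|F_2z_2\|_0\ge\|F_1z_1\|_0\|F_2z_2\|_0.\qedhere
\]
\end{proof}

\begin{lemma}
\label{odd}
Let $N$ be odd. For every non-zero function $h$ on $\Z_N$, the pair $(\nu(h),\|h\|_0)$ dominates an element of $P(N)$. Conversely, every element of $P(N)$ dominates $(\nu(h),\|h\|_0)$ for some non-zero $h$ that is even or odd.
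\end{lemma}

\begin{proof}
The case $N=1$ is trivial. A tensor product of even or odd functions is even or odd. So, by the Chinese remainder theorem and Lemma \ref{tensor}, we may assume $N=p^r$.

If $\nu(h)=p^r$, the pair dominates $(p^r,1)\in P(p^r)$. Otherwise $bp^j\le\nu(h)<(b+1)p^j$ for some $0\le j\le r-1$ and $1\le b\le p-1$. Suppose that $\|h\|_0<(p+1-b)p^{r-1-j}$. Call a class modulo $p^{j+1}$ \emph{good} if it contains a zero of $h$. At most $p-b$ classes are not good. Hence every class modulo $p^j$ contains at least $b$ good classes, and all but at most one contain at least $b+1$.

Select $b$ good classes inside one class modulo $p^j$ and $b+1$ inside each of the others. Take one zero of $h$ from each selected class. Modulo $p^u$ with $u\le j$, all classes receive equally many of these points, except for one class that receives one fewer. For $u>j$, each class receives at most one. We have found a balanced set of $(b+1)p^j-1\ge\nu(h)$ zeros, contradicting Lemma \ref{balanced}. This proves the first claim.

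For the converse, let $1\le b\le p$ and define on $\Z_p$
$$
h_0(y)=\Big(\sin\frac{2\pi y}{p}\Big)^{\epsilon}\ \prod_{l=1}^{\lfloor(b-1)/2\rfloor}\Big(\cos\frac{2\pi y}{p}-\cos\frac{2\pi l}{p}\Big),
$$
where $\epsilon=0$ for odd $b$ and $\epsilon=1$ for even $b$. This function has exactly $b-1$ zeros. For odd $b$ it is even, with frequencies $|\xi|\le(b-1)/2$. For even $b$ it is odd, with frequencies $0<|\xi|\le b/2$. In both cases $\nu(h_0)\le b$.

On $\Z_{p^r}$, put $h(y)=h_0(y/p^j)$ if $p^j\mid y$ and $h(y)=0$ otherwise. Then $h$ is even or odd, and $\|h\|_0=(p+1-b)p^{r-1-j}$. Each character in $h_0$ gives rise to the product of a character with the indicator of the multiples of $p^j$, which is a combination of $p^j$ characters. Hence $\nu(h)\le bp^j$.
\end{proof}

\section{Discrete Cosine Transform}
\label{dct}
We first relate $\U(F)$ to recovery and then prove Theorem \ref{thm_dct}.

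\begin{lemma}
\label{decoder}
A unitary matrix $F$ admits a $(k,t)$-guarantee if and only if $(2k,2t)\notin\U(F)$. If $(2k,2t)\in\U(F)$, then two different $k$-sparse signals give the same observation under suitable $t$-sparse noise.
\end{lemma}

\begin{proof}
Suppose that $z\ne0$ is $2k$-sparse and $Fz$ is $2t$-sparse. Write $z=z_1-z_2$ and $Fz=e_2-e_1$ with $z_1,z_2$ $k$-sparse and $e_1,e_2$ $t$-sparse. Then $Fz_1+e_1=Fz_2+e_2$, so \eqref{guarantee} is impossible.

Now suppose that $(2k,2t)\notin\U(F)$. There are finitely many supports, so some $\gamma>0$ satisfies $\|Fz+w\|_2\ge\gamma\|z\|_2$ for all $2k$-sparse $z$ and $2t$-sparse $w$. Let $(\Delta(y),w)$ minimize $\|y-Fz-w\|_2$ over $k$-sparse $z$ and $t$-sparse $w$. The pair $(\hat x_{h(k)},e)$ has residual $\|\hat x_{t(k)}\|_2$. The triangle inequality gives \eqref{guarantee} with $\tau=2/\gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm_dct}}]
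By Lemmas \ref{tensor} and \ref{decoder}, it is enough to determine $\U(C_n)$. Write $n=2^vN$ with $N$ odd.

\medskip\noindent\emph{Mirror extension.}
To $z\in\C^n$ associate the function
$$
f(i)=\sum_{j=0}^{n-1}z_j\gamma_j\cos\frac{\pi(2i+1)j}{2n},\qquad i\in\Z_{2n}.
$$
Since $C_n$ is invertible, this is a bijection onto the functions satisfying $f(-1-i)=f(i)$. The $j$th term involves exactly the frequencies $\pm j$, and different terms share no frequency. Thus $\nu(f)$ equals $2\|z\|_0-1$ if $z_0\ne0$ and $2\|z\|_0$ otherwise. Consequently
\begin{align}
\label{mirror}
\|z\|_0=\lceil\nu(f)/2\rceil,\qquad\|C_nz\|_0=\|f\|_0/2.
\end{align}

The map $i\mapsto(i\bmod2^{v+1},\ (2i+1)\bmod N)$ is a group isomorphism followed by a translation. It therefore preserves $\nu(f)$ and $\|f\|_0$. We may regard $f$ as a function on $\Z_{2^{v+1}}\times\Z_N$, and the symmetry becomes
\begin{align}
\label{symmetry}
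f(-1-x,-y)=f(x,y).
\end{align}

\medskip\noindent\emph{Lower bound.}
Let $f\ne0$ satisfy \eqref{symmetry}, and let $A=\{x:f(x,\cdot)\ne0\}$. The map $x\mapsto-1-x$ preserves $A$ and changes parity. So $A$ has $a$ even and $a$ odd elements for some $1\le a\le2^v$. Choose $0\le j\le v$ with $2^{v-j}\le a<2^{v-j+1}$.

Expand $f(x,y)=\sum_{\eta\in B}g_\eta(x)\,\omega_N^{\eta y}$, where $B\subseteq\Z_N$ and each $g_\eta$ is non-zero. Every $g_\eta$ is supported in $A$, so Lemma \ref{parity} gives
$$
\nu(f)=\sum_{\eta\in B}\nu(g_\eta)\ge(2^{j+1}-1)|B|.
$$
Among the functions $f(x,\cdot)$ with $x\in A$, let $h$ have the smallest support. Then $\nu(h)\le|B|$ and $\|f\|_0\ge2a\|h\|_0$. Hence
$$
\big(\nu(f),\ \|f\|_0/2\big)\ \ge\ \big(2^{j+1}-1,\ 2^{v-j}\big)\cdot\big(\nu(h),\ \|h\|_0\big).
$$
By Lemma \ref{odd}, the right side dominates an element of $P(n)$. By \eqref{mirror}, the pair $(\|z\|_0,\|C_nz\|_0)$ dominates an element of $Q(n)$.

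\medskip\noindent\emph{Examples.}
Let $0\le j\le v$ and $(K,t)\in P(N)$. Lemma \ref{odd} provides $h\ne0$ and a sign $\epsilon\in\{1,-1\}$ with $h(-y)=\epsilon h(y)$, $\nu(h)\le K$ and $\|h\|_0\le t$. Define $g$ on $\Z_{2^{v+1}}$ by
$$
g(x)=\begin{cases}1,&x\equiv0\pmod{2^{j+1}},\\ \epsilon,&x\equiv-1\pmod{2^{j+1}},\\0,&\text{otherwise.}\end{cases}
$$
Then $g(-1-x)=\epsilon g(x)$ and $\|g\|_0=2\cdot2^{v-j}$. The function $g$ has period $2^{j+1}$. Its Fourier coefficients on $\Z_{2^{j+1}}$ are proportional to $1+\epsilon\,\omega_{2^{j+1}}^{\xi}$, which vanishes for exactly one $\xi$. So $\nu(g)=2^{j+1}-1$.

The function $f(x,y)=g(x)h(y)$ satisfies \eqref{symmetry}, with $\nu(f)\le(2^{j+1}-1)K$ and $\|f\|_0/2\le2^{v-j}t$. By \eqref{mirror}, every element of $Q(n)$ lies in $\U(C_n)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor_dct}}]
We have $Q(2^v)=\{(2^j,2^{v-j}):0\le j\le v\}$. If all $n_i$ are powers of two, then $Q(n_1)\cdots Q(n_d)$ consists of the pairs $(q,n/q)$ with $q\mid n$. This gives (b).

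For (a) it suffices to take $d=1$, and the case $n=2^v$ has just been covered. Let $n=2^vN$ with $N\ge3$ odd, and let $(K,t)\in P(n)$. The ratio $Kt/n$ is the product of $2-2^{-j}$ and one factor $b(p+1-b)/p$ for each odd prime $p\mid n$. Each factor either equals $1$ or is at least $4/3$. If some factor exceeds $1$, then $\lceil K/2\rceil t\ge2n/3\ge(n+2^v)/2$. Otherwise $j=0$ and each $b$ is $1$ or $p$. Then $K$ is an odd divisor of $n$ and $t=n/K\ge2^v$, so $\lceil K/2\rceil t=(n+t)/2\ge(n+2^v)/2$. Equality holds for $(K,t)=(N,2^v)$.

For (c), the spark is the minimum of $\|z\|_0+\|C_nz\|_0$ over $z\neq0$. By Theorem \ref{thm_dct}, it is the ceiling of the minimum of $K/2+t$ over $P(n)$. This expression is affine in each parameter $b$ separately, so the minimum is attained with each $b$ equal to $1$ or $p$. The resulting pairs are $(2q-\mathrm{odd}(q),\,n/q)$ for $q\mid n$, and the formula follows.
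\end{proof}

For $F=C_n$ with $n=2^v$ and exactly sparse signals, the range $4kt<n$ can also be reached without a search over supports, by the sliding-window method of Dragotti and Lu \cite{DL}. The mirror extension has at most $2k$ frequencies and $2t$ corruptions. Since $4k\cdot2t<2n$, one of its $2n$ cyclic windows of length $4k$ is uncorrupted. Prony's method, applied to every window in exact arithmetic, gives a list that contains the signal. By Corollary \ref{cor_dct}(b), only one $k$-sparse signal agrees with $y$ outside $t$ positions.

\section{Iterative Hard Thresholding}
\label{iht}
Throughout this section we put
$$
\mu=\sqrt{c/n},\qquad x=\hat x_{h(k)},\qquad u_m=x-\hat x^{[m]},\qquad w_m=e-e^{[m]}.
$$
Then $u_0=x$ and $w_0=e$, and \eqref{iteration} becomes
\begin{align}
\label{errors}
u_{m+1}=x-\big(x+F^*w_m+\hat x_{t(k)}\big)_{h(k)},\qquad
w_{m+1}=e-\big(e+Fu_m+F\hat x_{t(k)}\big)_{h(t)}.
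\end{align}

\subsection{Recovery Guarantees}

\begin{lemma}
\label{threshold}
Let $x$ be $k$-sparse, and let $g=g'+g''$ with $\|g'\|_\infty\le\epsilon$ and $\|g''\|_2\le\sigma$. Then $u=x-(x+g)_{h(k)}$ satisfies
$$
\|u\|_1\le3k\epsilon+\sqrt{5k}\,\sigma,\qquad
\|u\|_1\le\|x\|_1+k\epsilon+\sqrt k\,\sigma,\qquad
\|u\|_2\le\sqrt{6k}\,\epsilon+\sqrt3\,\sigma.
$$
If $\|x\|_1>2k\epsilon+\sqrt{2k}\,\sigma$, then $3k$ can be replaced by $3k-2$ in the first bound.
\end{lemma}

\begin{proof}
Let $S\supseteq\supp x$ have $k$ elements, and let $S'$ be the set of $k$ retained indices. Then $u=-g$ on $S'$, $u=x$ on $S\setminus S'$, and $u=0$ elsewhere. This gives the second bound.

Put $\ell=|S\setminus S'|$ and choose a bijection $j\mapsto j'$ from $S\setminus S'$ to $S'\setminus S$. Since $j'$ was retained and $j$ was not, $|x_j+g_j|\le|g_{j'}|$. Hence $|x_j|\le|g_j|+|g_{j'}|$, and
$$
\|u\|_1\le\sum_{j\in S}|g_j|+2\sum_{j\in S'\setminus S}|g_j|\le(k+2\ell)\epsilon+\sqrt{k+4\ell}\,\sigma,\qquad
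\|u\|_2^2\le3\sum_{j\in S\cup S'}|g_j|^2.
$$
These give the first and third bounds. If $\ell=k$, then $\|x\|_1\le\sum_{j\in S\cup S'}|g_j|\le2k\epsilon+\sqrt{2k}\,\sigma$. So the last hypothesis forces $\ell\le k-1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm_upper}}]
Put $\sigma=\|\hat x_{t(k)}\|_2$, $\delta=\mu\sqrt{kt}$, $U_m=\|u_m\|_1/\sqrt k$ and $W_m=\|w_m\|_1/\sqrt t$. Note that $U_0\le\|x\|_2$ and $W_0\le\|e\|_2$. Since $\|F^*w_m\|_\infty\le\mu\|w_m\|_1$, Lemma \ref{threshold} and \eqref{errors} give
\begin{align}
U_{m+1}&\le3\delta W_m+\sqrt5\,\sigma,\label{r1}\\
U_{m+1}&\le U_0+\delta W_m+\sigma,\label{r2}\\
U_{m+1}&\le(3-2/k)\delta W_m+\sqrt5\,\sigma\qquad\text{if }U_0>2\delta W_m+\sqrt2\,\sigma,\label{r3}\\
\|u_{m+1}\|_2&\le\sqrt6\,\delta W_m+\sqrt3\,\sigma.\label{r4}
\end{align}
Inequalities \eqref{r1}--\eqref{r3} also hold with $(U,k)$ and $(W,t)$ exchanged.

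\medskip\noindent\emph{Part (a).}
By the definition of $\kappa$, both $3(3-2/k)\delta^2$ and $3(3-2/t)\delta^2$ are at most $\kappa$. Since $\max\{k,t\}\ge2$, it follows that $6\delta^2\le\kappa<1$. Put $\sigma'=\sigma/(1-\kappa)^2$. We claim that
\begin{align}
\label{even}
U_{2m}\le\kappa^mU_0+22\sigma'\qquad(m\ge0).
\end{align}
In both cases below we use $W_{2m+1}\le3\delta U_{2m}+\sqrt5\,\sigma$.

If $U_0\le9\sigma'$, then \eqref{r2} gives $U_{2m+2}\le U_0+\frac12U_{2m}+2\sigma$. By induction, $U_{2m}\le2U_0+4\sigma\le22\sigma'$.

If $U_0>9\sigma'$, we prove by induction that $U_{2m}\le\kappa^mU_0+5\sigma/(1-\kappa)$. This bound implies
$$
2\delta W_{2m+1}+\sqrt2\,\sigma\le\kappa U_{2m}+4\sigma\le\kappa U_0+\frac{9\sigma}{1-\kappa}<U_0.
$$
So \eqref{r3} applies and gives $U_{2m+2}\le\kappa U_{2m}+(3\delta+1)\sqrt5\,\sigma\le\kappa U_{2m}+5\sigma$. This completes the induction and proves \eqref{even}.

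By symmetry, \eqref{even} also holds for $W$. For odd indices, use \eqref{even} together with $3\delta\le\frac54\sqrt\kappa$. For every $T\geq 0$ we obtain
$$
W_T\le\tfrac54\kappa^{T/2}\max\{U_0,W_0\}+30\sigma'.
$$
Substituting this into \eqref{r4} and using $\sqrt6\,\delta\le\sqrt\kappa$ proves (a).

\medskip\noindent\emph{Part (b).}
Here $\lambda=3\delta^2$. Combining \eqref{r1} with the exchanged form of \eqref{r2} gives
$$
W_1\le\delta\|x\|_2+\|e\|_2+\sigma,\qquad W_{m+2}\le\lambda W_m+\|e\|_2+3\sigma.
$$
By induction, $W_T\le\lambda^{T/2}\|x\|_2/\sqrt3+(\|e\|_2+3\sigma)/(1-\lambda)$. Now apply \eqref{r4}, noting that $\sqrt6\,\delta=\sqrt{2\lambda}$ and $3\sqrt2+\sqrt3<6$.
\end{proof}

\subsection{Counterexamples}
The examples live on a constant submatrix of $F$. Large entries of the signal create an initial error that hides the small entries. The hidden entries then keep the error large enough to hide them again.

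\begin{defn}
Let $F$ be unitary with $|F_{ij}|\le\mu$. For a set $S$ of columns and a set $R$ of rows, put
$$
S^\perp=\{i:F_{ij}=\mu\text{ for all }j\in S\},\qquad R^\perp=\{j:F_{ij}=\mu\text{ for all }i\in R\}.
$$
A position $(i_0,j_0)$ is an \emph{anchor} if $F_{i_0j_0}=\mu$ and every entry of modulus $\mu$ in row $i_0$ or column $j_0$ equals $\mu$.
\end{defn}

\begin{lemma}
\label{trap}
Let $(i_0,j_0)$ be an anchor, and let $S$ be a set of $k$ columns with $j_0\in S$ and $i_0\in S^\perp$. Suppose that integers $0\le\ell\le k-1$ and $0\le\ell'\le t$ satisfy
$$
|S^{\perp\perp}|\ge k+\ell,\qquad|S^\perp|\ge t+\ell',\qquad2\mu^2kt<1\le\mu^2(k+2\ell)(t+2\ell').
$$
Then there are a $k$-sparse $\hat x$ and a $t$-sparse $e$ such that $\|u_{2m}\|_1\ge1$ and $\|w_{2m+1}\|_1\ge1$ for all $m\ge0$, however ties are broken. If $|S^\perp|=t$, one can take $e=0$.
\end{lemma}

\begin{proof}
Suppose that $u\ge0$ and $j_0\in\supp u$. The case of equality in the triangle inequality and the anchor property show that
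\begin{align}
\label{peak}
(Fu)_i=\mu\|u\|_1\ \text{ for }i\in(\supp u)^\perp,\qquad|(Fu)_i|<\mu\|u\|_1\ \text{ for all other }i.
\end{align}
The same holds for $F^*$ and non-negative vectors whose support contains $i_0$.

Put $a=2\mu(t+2\ell')$. Let $\hat x=x$ be supported on $S$, with $\ell$ small entries equal to $a$ and $k-\ell$ large entries equal to $X$. Define
$$
\alpha_0=\mu\|x\|_1,\qquad\beta(\alpha)=\mu(t\alpha+2\ell'),\qquad\phi(\alpha)=\mu\big(k\beta(\alpha)+\ell a\big).
$$
The functions $\beta$ and $\phi$ are strictly increasing, with $\beta(1)=a/2$ and $\phi(1)=\mu^2(k+2\ell)(t+2\ell')\ge1$. Since $2\mu^2kt<1$, we can fix $X$ so large that $\alpha_0>1$, $\phi(\alpha_0)\le\alpha_0$ and $2\beta(\alpha_0)<X$. Then
\begin{align}
\label{range}
a<2\beta(\alpha)<X\quad\text{and}\quad1<\phi(\alpha)\le\alpha_0\qquad\text{for }1<\alpha\le\alpha_0.
\end{align}
Choose a set $R$ of $t$ rows with $i_0\in R\subseteq S^\perp$. Let $e$ be supported on $R$, with $\ell'$ small entries equal to $-2$ and $t-\ell'$ large entries equal to $-3\alpha_0$.

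We prove by induction on $m$ that $u=u_{2m}$ has the following properties:
\begin{enumerate}
\item[(i)] $u\ge0$ and $S\subseteq\supp u$;
\item[(ii)] $(\supp u)^\perp$ contains $R$ and has at least $t+\ell'$ elements;
\item[(iii)] $\alpha:=\mu\|u\|_1$ lies in $(1,\alpha_0]$.
\end{enumerate}
They hold for $u_0=x$. Assume that they hold for $u=u_{2m}$. By \eqref{peak}, the modulus of $e+Fu$ exceeds $\alpha$ at the large entries of $e$. It equals $\alpha$ on $(\supp u)^\perp\setminus R$, which has at least $\ell'$ elements. It is less than $\alpha$ everywhere else, including the small entries of $e$, because $|\alpha-2|<\alpha$.

Thresholding therefore retains the large entries and $\ell'$ indices of $(\supp u)^\perp\setminus R$. So $w=w_{2m+1}$ equals $-\alpha$ at the $t$ retained indices, $-2$ at the small entries of $e$, and $0$ elsewhere. Thus
$$
w\le0,\qquad\mu\|w\|_1=\beta(\alpha),\qquad|\supp w|=t+\ell',\qquad R\subseteq\supp w\subseteq S^\perp.
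$$

In particular, $(\supp w)^\perp$ contains $S^{\perp\perp}$, which contains $S$ and at least $\ell$ other indices. By \eqref{range}, the same reasoning applies to $x+F^*w$. Thresholding retains the large entries of $x$ and $\ell$ indices of $(\supp w)^\perp\setminus S$. So $u_{2m+2}$ equals $\beta(\alpha)$ at the $k$ retained indices, $a$ at the small entries of $x$, and $0$ elsewhere. This gives (i). The inclusion $\supp u_{2m+2}\subseteq(\supp w)^\perp$ implies $\supp w\subseteq(\supp u_{2m+2})^\perp$, which gives (ii). Finally, $\mu\|u_{2m+2}\|_1=\phi(\alpha)$ gives (iii).

It follows that $\|u_{2m}\|_1>1/\mu\ge1$ and $\|w_{2m+1}\|_1>t$ for all $m$. If $|S^\perp|=t$, then $\ell'=0$ and $(\supp u)^\perp=R$ at every step. With $e=0$ the retained rows are again exactly $R$, so the vectors $w_{2m+1}$ and $u_{2m+2}$ are unchanged.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm_lower}}]
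Replacing $(F,y,k,t)$ by $(F^*,F^*y,t,k)$ exchanges the two sequences in \eqref{iteration}, and Lemma \ref{trap} prevents both from converging. So in (a) we may exchange the roles of rows and columns when $t>k$.

\medskip\noindent\emph{Fourier and Walsh--Hadamard transforms.}
We may assume $k\ge t$, so that $3t(3k-2)\ge n$. Here $F$ is the normalized character table of $\Z_{2^v}$ or $\Z_2^v$, and $(0,0)$ is an anchor. If $S$ generates a subgroup $H$, then $S^{\perp\perp}=H$ and $|S^\perp|=n/|H|$.

If $(2k,2t)\in\U(F)$, Lemma \ref{decoder} gives two signals with the same observation, and IHT cannot converge to both. So assume $(2k,2t)\notin\U(F)$. Indicators of subgroups show that $(q,n/q)\in\U(F)$ for all $q\mid n$. In particular $2k<n$. Let $q$ be the least power of two with $q\ge2k$, and put $s=n/q$. Then $4\le q\le4k-4$. The pair $(q/2,2s)$ shows that $s>t$, and hence $2\mu^2kt<qs/n=1$.

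A subgroup of order $q$ or $q/2$ is generated by some $k$-element subset containing $0$. For $\Z_{2^v}$ this holds because $k\ge2$. For $\Z_2^v$ it holds because $k\ge4$ implies $q\le2^{k-1}$. We apply Lemma \ref{trap} to such a subset in one of three ways.
\begin{enumerate}
\item If $s\ge2t$, take $|H|=q$, $\ell=k-1$ and $\ell'=t$. Then $(k+2\ell)(t+2\ell')=3t(3k-2)\ge n$.
\item If $s<2t$, $3k>q$ and $3t<2s$, take $|H|=q$, $\ell=k-1$ and $\ell'=s-t$. The product is $(3k-2)(2s-t)\ge(q-1)\cdot\frac43s\ge n$.
\item Otherwise $s<2t$, and either $3k\le q$ or $3t\ge2s$. Take $|H|=q/2$, $\ell=q/2-k$ and $\ell'=t$. The product is $3t(q-k)$. It is at least $\frac32s\cdot\frac23q=n$ in the first case and at least $2s\cdot\frac12q=n$ in the second.
\end{enumerate}

\noindent\emph{Cosine transform.}
Here $\mu=\sqrt{2/n}$ and $2\mu^2kt<1$. Let
$$
S_0=\{2sl:1\le l\le(q-1)/2\},\qquad R_0=\{0\le i<n:\ q\mid2i+1\}.
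$$
Then $|S_0|\ge2k$ and $|R_0|=s\ge2t$. Column $2sl$ equals $(-1)^l\mu$ on $R_0$. Multiply this column by $(-1)^l$, which only changes the signs of the corresponding coordinates in \eqref{iteration}. The matrix now equals $\mu$ on $R_0\times S_0$.

Row $i_0=(q-1)/2$ has modulus $\mu$ only on $S_0$, and column $j_0=2s$ has modulus $\mu$ only on $R_0$. So $(i_0,j_0)$ is an anchor. Every set $S$ with $j_0\in S\subseteq S_0$ has $S^\perp=R_0$ and $S^{\perp\perp}=S_0$, and the analogous statement holds for rows. If $k\ge t$, apply Lemma \ref{trap} with $\ell=k-1$ and $\ell'=t$. If $t>k$, do the same with rows and columns exchanged. This proves (a).

\medskip\noindent\emph{Part (b).}
Let $S$ be a $k$-element set that contains $0$ and generates the subgroup of order $3k-2$ in $\Z_n$. Then $|S^\perp|=t$, and $2kt<n$ because $k\ge3$. Lemma \ref{trap} applies with $\ell=k-1$, $\ell'=0$ and $e=0$.
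\end{proof}

\section{Noise Budgets for Image Datasets}
\label{budgets}
Table \ref{table} evaluates our results at image sizes and values of $k$ used in \cite{DH}. The budgets stated there correspond to $c=2$, that is, to the transform $C_n$ of the flattened image. We also include the two-dimensional transform.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
&&\multicolumn{4}{c|}{\bf $C_n$ $(c=2)$}&\multicolumn{2}{c|}{\bf $C_{\sqrt n}\otimes C_{\sqrt n}$ $(c=4)$}\\
{\bf Image}&$k$&IHT \cite{DH}&IHT, Thm.\ \ref{thm_upper}(a)&Coherence&Exact&Coherence&Exact\\
\hline
$28\times28$&4&3&11&24&47&12&27\\
$28\times28$&40&0&1&2&3&1&3\\
$32\times32$&5&3&12&25&63&12&63\\
$32\times32$&500&0&0&0&0&0&0\\
$125\times125$&275&1&3&7&12&3&7\\
\hline
\end{tabular}
\end{center}
\caption{Largest noise budget $t$ per channel. The IHT \cite{DH} column uses $27ckt<n$, the Coherence columns use $4ckt<n$, and the Exact columns give the limit for all decoders from Theorem \ref{thm_dct}.}
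\label{table}
\end{table}

The entries can be checked by hand. For example, the minimal elements of $Q(28)$ are
$$
(1,24),\quad(2,14),\quad(3,8),\quad(4,4),\quad(11,2),\quad(25,1).
$$
Among products of two of these with first coordinate at most $80$, the smallest second coordinate is $8$, attained by $(4,4)\cdot(11,2)$. So a $28\times28$ image with $k=40$ tolerates three corrupted pixels and not four.

The experiments in \cite{DH} report good reconstructions for $k=40$ with $15$ to $17$ corrupted pixels on average. They also do so for $32\times32$ images with $k=500$, where even one corrupted pixel cannot always be corrected. No guarantee of the form \eqref{guarantee} covers these experiments, whatever the decoder. This supports the suggestion in \cite{DH} that the explanation lies in the behavior of typical vectors.

\section{Conclusion}
\label{conclusion}
We determined the support uncertainty principle of the type II DCT for every size and dimension, and with it the largest $\ell_0$ noise budget for which a guarantee of the form \eqref{guarantee} exists. We also found the best possible constants in the two conditions for IHT in \cite{DH}, with an exact threshold for Fourier transforms whose order is a power of two. The size of $\tau$ beyond the coherence range remains open. The Fourier examples of \cite{BLM} suggest that it can be very large when $n$ has a large prime factor. For $n=2^v$, we do not know whether it stays bounded when $4kt\le(1-\epsilon)n$ with $\epsilon>0$ fixed.

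\end{document}
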